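\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},noitemsep}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Pex}{\Pi_{\mathrm{ex}}}
\newcommand{\PM}{\Pi_{\mathrm{M}}}
\DeclareMathOperator{\Tr}{tr}
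\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The value of exogeneity in ergodic robust growth maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust asymptotic growth when the instantaneous covariance of the price process $X$ depends on a factor $Y$, the joint invariant density $p$ is known, and the dynamics of $Y$ are unknown. Itkin, Koch, Larsson \& Teichmann showed that the robust optimal strategy ignores such a factor. We ask what changes if the market is known to be stationary and the factor to be strictly exogenous. Under smoothness and integrability assumptions we obtain explicit upper and lower bounds for the robust growth rate. They coincide under a gradient condition, which holds whenever the covariance depends on $Y$ alone. The rate is then a conditional Fisher information of $X$ given $Y$, and it is strictly larger than before unless $p$ is a product. The optimal rate is achieved by a strategy that learns, whereas every square-integrable feedback strategy that depends on $Y$ has robust growth rate $-\infty$. If $Y$ is also known to be Markov, then an explicit feedback strategy is optimal under the gradient condition and a boundedness condition. Finally, when the invariant law is only known to lie in a weakly open set, we determine the robust growth rate for every smooth positive definite covariance, through the Legendre transform of a logarithmic joint spectral radius.
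\end{abstract}

\section{Introduction}

This paper concerns the robust growth problem
\[
\lambda_\Pi=\sup_{\theta\in\Theta}\inf_{\P\in\Pi} g(\theta;\P),
\]
in which $g(\theta;\P)$ is the asymptotic growth rate of a strategy $\theta$ in a model $\P$. A model is a joint law for a price process $X$ and an observed, non-traded factor $Y$. Our question is how much the investor gains from one qualitative piece of knowledge: that the factor drives prices and is not driven by them.

The background is Fernholz's proposal to base portfolio optimization on observable quantities \cite[Problems~3.1.7 \& 3.1.8]{F}. Kardaras \& Robertson \cite{KR} solved the problem without a factor, given the covariance and invariant density of $X$. Itkin, Koch, Larsson \& Teichmann \cite{IKLT} added the factor. Their inputs are
\begin{enumerate}
\item the instantaneous covariance matrix $c(x,y)$ of $X$,
\item the joint invariant density $p(x,y)$ of $X$ and $Y$.
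\end{enumerate}
Allowing technical modifications of $c$ near the boundary, they found an optimal strategy $\nabla\hat\phi(X)$ that does not depend on $Y$, however strong the dependence encoded in $p$. We write $\lambda$ for its growth rate. Binkert, Itkin, Mangers Bastian \& Teichmann \cite{BIMT} later showed that the factor can be exploited if its drift and the joint covariation are further inputs.

In the worst-case measure of \cite{IKLT} the drift of $Y$ depends on $X$, and this feedback is what maintains the density $p$. For a factor such as temperature or rainfall, an investor can rule out feedback without estimating anything. We therefore keep the two inputs above and consider the class $\Pex$ of stationary ergodic models, with finite optimal growth, in which revealing the entire path of $Y$ would not change the dynamics of $X$. The factor need not be Markov or a semimartingale, and its speed is unrestricted.

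Under the smoothness and integrability conditions of Assumptions~\ref{ass:reg} and \ref{ass:nd}, Theorem~\ref{thm:main} shows that
\[
\max\{\lambda,\bar\lambda-\delta\}\le\lambda_{\Pex}\le\bar\lambda,\qquad
\bar\lambda=\frac18\int \frac{\dv_x(cp)^\top c^{-1}\dv_x(cp)}{p},
\]
where $\delta$ measures how far $c^{-1}\dv_xc$ is from the gradient of a function of $x$. If it is such a gradient, then $\lambda_{\Pex}=\bar\lambda$, and this exceeds $\lambda$ exactly when $p$ is not a product. For instance, with one asset of constant volatility and a bivariate Gaussian $p$ with correlation $\varrho$, exogeneity multiplies the robust growth rate by $1/(1-\varrho^2)$. If $p$ is a product, the lower bound is the exact value for every $c$.

The optimal strategies in \cite{KR,IKLT,BIMT} are functions of the current state. No square-integrable strategy of that form can collect the gain found here: if it depends on $Y$, its robust growth rate is $-\infty$ (Theorem~\ref{thm:feedback}). The optimal rate is instead achieved by a mixture of strategies with longer and longer memories. The difficulty comes from non-Markov factors. In the gradient case, under a boundedness condition, an explicit feedback strategy earns at least $\bar\lambda$ against all exogenous Markov factors at once (Theorem~\ref{thm:markov}).

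Theorem~\ref{thm:general} treats every smooth positive definite $c$, without integrability assumptions, when the invariant law is known to lie in a weakly open set. The Donsker--Varadhan functional \cite{DV}, which gives the answer in \cite{KR}, is then replaced by the Legendre transform of a logarithmic joint spectral radius. In this setting, knowing that the factor is exogenous is worth exactly as much as knowing its whole future (Corollary~\ref{cor:foresight}).

The main mathematical obstacle is that no generator for $Y$ is available. Lower bounds come from Feynman--Kac estimates that are uniform over all paths of the factor. Upper bounds for $\Pex$ require models that have exactly the density $p$ and no feedback. We build them from slow factors, and from fast oscillating factors which prices lead or lag by a small amount.

Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:heur} explains the idea, and Section~\ref{sec:ass} states the assumptions. The results are in Section~\ref{sec:results}, followed by a discussion and examples in Sections~\ref{sec:disc} and \ref{sec:ex}. The appendices contain the remaining proofs.

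\section{Setup}\label{sec:setup}

The following assumption is in force throughout.

\begin{assum}[Regularity]\label{ass:reg}
The set $E\subset\R^d$ is nonempty, open and connected, $D\subset\R^m$ is nonempty, open and convex, $F=E\times D$, and $c:F\to\mathbb S^d_{++}$ is smooth.
\end{assum}

Here $\mathbb S^d_{++}$ denotes the positive definite matrices, and $c$ is called $c_X$ in \cite{IKLT}. We write $|w|_c^2=w^\top cw$ and $(\dv_xc)^i=\sum_j\partial_{x_j}c^{ij}$. Let $Z=(X,Y)$ be the coordinate process on $\Omega=C(\R;F)$, let $(\tau_t)$ be the time shifts, and set
\[
\Fcal_t=\sigma(Z_s:s\le t),\qquad \Gcal_t=\Fcal_t\vee\sigma(Y_s:s\in\R).
\]
These filtrations are denoted by $\mathbb F$ and $\mathbb G$, and are augmented as usual for stochastic calculus. An $\Fcal_0$-measurable vector $\eta$ is identified with the predictable process $\eta_t=\eta\circ\tau_t$. In the expression $\E|\eta|_c^2$ the matrix $c$ is evaluated at $Z_0$.

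\begin{defn}[Exogenous model]\label{def:ex}
A stationary ergodic law $\P$ on $\Omega$ is an \emph{exogenous model} if there is an $\Fcal_0$-measurable $\vartheta$ with $\kappa(\P):=\frac12\E|\vartheta|_c^2<\infty$ such that
\[
M_t=X_t-X_0-\int_0^tc(Z_s)\vartheta_s\,ds,\qquad t\ge0,
\]
is a $\mathbb G$-local martingale with $\langle M\rangle=\int_0^\cdot c(Z_s)\,ds$. The law of $Z_0$ is denoted by $\mu_\P$.
\end{defn}

This is a continuous-time form of strict exogeneity in the sense of Sims \cite{Sims}. The drift of $X$ may depend on the whole past of both processes, but the future of $Y$ does not help to predict the noise in $X$. In particular, nonzero covariation between $X$ and $Y$ is excluded.

\begin{defn}[Admissible classes]
Given a probability density $p$ on $F$, let $\Pex$ be the class of exogenous models with $\mu_\P=p\,dz$. Let $\PM\subset\Pex$ consist of those in which $Y$ is Markov with respect to $\mathbb F$. For a set $\Ucal$ of probability measures on $F$, let $\Pex(\Ucal)$ be the class of exogenous models with $\mu_\P\in\Ucal$.
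\end{defn}

On $[0,\infty)$, every model in $\Pex$ satisfies the three conditions defining the class $\Pi_0$ of \cite{IKLT}. As there, $\Theta$ consists of the $\mathbb F$-predictable processes that are $X$-integrable in every model of the class considered, wealth is $V^\theta=\mathcal E(\int_0^\cdot\theta^\top dX)$, and
\[
g(\theta;\P)=\sup\Big\{b\in\R:\lim_{T\to\infty}\P(T^{-1}\log V_T^\theta\ge b)=1\Big\}.
\]
Let $\P$ be exogenous and let $\eta$ be $\Fcal_0$-measurable with $\E|\eta|_c^2<\infty$. Birkhoff's theorem and the strong law for local martingales give
\begin{equation}\label{eq:stat}
\lim_{T\to\infty}T^{-1}\log V^\eta_T=\E\big[\eta^\top c\vartheta-\tfrac12|\eta|_c^2\big]=\kappa(\P)-\tfrac12\E|\eta-\vartheta|_c^2\quad\text{a.s.}
\end{equation}
For any strategy $\theta$, even a $\mathbb G$-predictable one, $V^\theta/V^\vartheta$ is a nonnegative local martingale and hence has bounded paths. Thus
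\begin{equation}\label{eq:num}
g(\theta;\P)\le\kappa(\P).
\end{equation}

\section{Heuristic argument}\label{sec:heur}

Take $c$ to be the identity, and let $\rho_t$ be the density of $X_t$ given the whole path of $Y$. By exogeneity, $\rho_t$ solves a Fokker--Planck equation whose drift $b_t$ is a conditional expectation of $\vartheta_t$. Write $b_t=\frac12\nabla\log\rho_t+v_t$, so that $\partial_t\rho_t+\dv(\rho_tv_t)=0$. A classical computation (see \cite{Fo}) gives
\[
\frac12\int|b_t|^2\rho_t=\frac18\int\frac{|\nabla\rho_t|^2}{\rho_t}+\frac12\int|v_t|^2\rho_t+\frac12\frac{d}{dt}\int\rho_t\log\rho_t .
\]
The last term has mean zero by stationarity. Since Fisher information is convex, the first has mean at least $\frac18\int|\nabla_x\log p|^2p$. The middle term is small if $Y$ moves slowly. This suggests that $\inf_{\Pex}\kappa=\bar\lambda$.

For general $c$ the cross term is no longer a time derivative, and moving $Y$ quickly may reduce growth. The constant $\delta$ bounds this effect. Our proofs use a dual argument that needs no regularity of $\rho_t$.

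\section{Nondegeneracy assumptions}\label{sec:ass}

Define
\[
p_Y=\int_Ep\,dx,\qquad \rho=\frac p{p_Y},\qquad A=\int_Dcp\,dy,\qquad \ell=\tfrac12c^{-1}\dv_xc+\tfrac12\nabla_x\log p .
\]
Let $\Lb$ be the Hilbert space of Borel maps $F\to\R^d$ with inner product $\langle w,w'\rangle=\int_Fw^\top cw'\,p$ and finite norm $\|\cdot\|$.

\begin{assum}[Nondegeneracy]\label{ass:nd}\leavevmode
\begin{enumerate}
\item $p$ and $p_Y$ are smooth and positive, and $A$ is locally bounded.
\item $\|\ell\|<\infty$.
\item There are $\varphi_n\in C_c^\infty(E)$ with $0\le\varphi_n\le1$, $\varphi_n\to1$ pointwise and $\|\nabla\varphi_n\|\to0$.
\item There are smooth $v_1,\dots,v_m:F\to\R^d$ with $\dv_xv_j=\partial_{y_j}\rho$ such that, for all $j,k$,
\[
y\mapsto\int_E\frac{|\nabla_y\rho|^2+|v_j|_{c^{-1}}^2+|\partial_{y_k}v_j|^2_{c^{-1}}}{\rho}\,dx\quad\text{is locally integrable on }D.
\]
\end{enumerate}
\end{assum}

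Items (ii) and (iii) are part of \cite[Assumption~4.1]{IKLT}. Item (iv) is an analogue, local in $y$, of \cite[Assumption~4.1(ii)]{BIMT}. It says that the conditional law of $X$ can follow the factor at finite cost. It holds with $v_j=0$ if $p$ is a product.

Replacing $Y$ by its image under a diffeomorphism changes neither the growth problem nor, by the chain rule, Assumption~\ref{ass:nd}. The set $D$ is diffeomorphic to a cube, and any two smooth positive probability densities on an open cube are related by a diffeomorphism \cite{GS}. In all proofs under Assumption~\ref{ass:nd} we therefore take
\begin{equation}\label{eq:norm}
D=(-\tfrac12,\tfrac12)^m,\qquad p_Y\equiv1,\qquad \rho=p .
\end{equation}
We need two subspaces of $\Lb$:
\begin{align*}
\Hcal&=\{\nabla\phi(x):\phi\in W^{1,2}_{\mathrm{loc}}(E)\}\cap\Lb,\\
\Ncal&=\Big\{(cp)^{-1}(J_0+R):J_0,R\in C_c^\infty(F;\R^d),\ \dv_xJ_0=0,\ \int_DR\,dy=0\Big\}.
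\end{align*}

\begin{lem}[Gradient fields]\label{lem:H}
Under Assumption~\ref{ass:nd} we have $\Hcal=\Ncal^\perp$, and the gradients of functions in $C_c^\infty(E)$ are dense in $\Hcal$.
\end{lem}

\begin{proof}
Integration by parts gives $\Hcal\subset\Ncal^\perp$. Let $\theta\in\Ncal^\perp$. Taking $R=\partial_{y_j}w$ for test fields $w$ shows that $\theta$ does not depend on $y$. Taking $J_0=b(x)\psi(y)$ shows that $\theta$ annihilates all divergence-free test fields $b$ on $E$. By de Rham's theorem it is a gradient, so $\theta\in\Hcal$.

For density, truncation reduces the claim to bounded $\phi$. Then $\nabla(\varphi_n\phi)\to\nabla\phi$ in $\Lb$ by (iii), and $\varphi_n\phi$ can be mollified because $A$ is locally bounded.
\end{proof}

Let $\nabla\hat\phi$ be the orthogonal projection of $\ell$ onto $\Hcal$. For $h\in C^\infty(E)$ put $\beta_h=\frac12(c^{-1}\dv_xc-\nabla h)$, and define
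\[
\lambda=\tfrac12\|\nabla\hat\phi\|^2,\qquad\bar\lambda=\tfrac12\|\ell\|^2,\qquad\delta=\inf_{h\in C^\infty(E)}\tfrac12\|\beta_h\|^2\in[0,\infty].
\]
Since $\int_Dc\ell p\,dy=\frac12\dv A$, the function $\hat\phi$ solves the variational problem of \cite[Proposition~5.2]{IKLT}, and $\lambda$ is the rate in \cite[Theorem~5.1]{IKLT}. The \emph{gradient condition} is
\begin{equation}\label{eq:G}
c^{-1}\dv_xc\,(x,y)=\nabla h(x)\quad\text{on $F$, for some }h\in C^\infty(E).\tag{G}
\end{equation}
Under \eqref{eq:G}, $\bar\lambda=\frac18\int_F|\nabla_x\log(\rho e^h)|_c^2\,p$ is a conditional Fisher information of $X$ given $Y$.

\section{Results}\label{sec:results}

\subsection{Main result}

\begin{thm}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:reg} and \ref{ass:nd} hold. The supremum defining $\lambda_{\Pex}$ is attained, and
\begin{equation}\label{eq:main}
\max\{\lambda,\bar\lambda-\delta\}\le\lambda_{\Pex}\le\bar\lambda .
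\end{equation}
\begin{enumerate}
\item If \eqref{eq:G} holds, then $\lambda_{\Pex}=\bar\lambda$. In this case $\lambda_{\Pex}>\lambda$ if and only if $p$ is not a product $p_X(x)p_Y(y)$.
\item If $p$ is a product, then $\lambda_{\Pex}=\lambda=\bar\lambda-\delta$. In this case $\lambda_{\Pex}=\bar\lambda$ if and only if \eqref{eq:G} holds.
\end{enumerate}
\end{thm}

The proof has three ingredients. The first reduces the problem to minimizing $\kappa$. It is the mixture argument of Cover \cite{Cover} and Algoet \cite{Algoet}; see \cite{CSW} for Markov models in continuous time.

\begin{lem}[Mixture strategy]\label{lem:mix}
There is a strategy $\theta^\star$ with $g(\theta^\star;\P)=\kappa(\P)$ in every exogenous model. Hence, for every class $\Pi$ of exogenous models, $\theta^\star$ is robust growth-optimal and $\lambda_\Pi=\inf_\Pi\kappa$.
\end{lem}

The second ingredient bounds $\kappa$ from below. For a continuous path $\gamma:[0,T]\to D$, let $\Q_x^\gamma$ be the law of the solution of
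\begin{equation}\label{eq:ref}
dX_t=c^{1/2}(X_t,\gamma_t)\,dW_t,\qquad X_0=x,
\end{equation}
restricted to the event that it has not left $E$ by time $T$. This is a subprobability measure on $C([0,T];E)$. For a compact $K\subset F$ and a continuous $f:F\to\R$ that is bounded above, set
\begin{align}
S_T(f,\gamma,K)&=\int_E1_K(x,\gamma_0)\int e^{\int_0^Tf(X_t,\gamma_t)dt}\,1_K(X_T,\gamma_T)\,d\Q^\gamma_x\,dx,\nonumber\\
\Lambda(f)&=\sup_K\limsup_{T\to\infty}\frac1T\log\sup_\gamma S_T(f,\gamma,K).\label{eq:Lambda}
\end{align}
Thus $\Lambda(f)$ is the fastest local growth that can be produced by switching between the Feynman--Kac semigroups indexed by $y\in D$. It is a logarithmic joint spectral radius in the spirit of Rota \& Strang \cite{RS}.

\begin{prop}[Spectral lower bound]\label{prop:lower}
Let $\P$ be an exogenous model, and let $f\in L^1(\mu_\P)$ be continuous and bounded above. Then $\kappa(\P)\ge\int f\,d\mu_\P-\Lambda(f)$.
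\end{prop}

\begin{lem}[Potentials without growth]\label{lem:pot}
Let $w\in C_c^\infty(F;\R^d)$ and $h\in C^\infty(E)$. Then
\[
f_{w,h}=-\tfrac12\big(\Tr(c\nabla_xw)+|w|_c^2+|\beta_h|_c^2\big)
\]
satisfies $\Lambda(f_{w,h})\le0$.
\end{lem}

The third ingredient is a supply of models. For $\P\in\Pex$ define $\bar\vartheta_\P\in\Lb$ by $\bar\vartheta_\P(Z_0)=\E[\vartheta\mid Z_0]$.

\begin{prop}[Adversarial models]\label{prop:models}
Under Assumption~\ref{ass:nd} there is a $\xi\in\Lb$ such that the following hold for all $\varepsilon>0$ and $\zeta\in\Ncal$.
\begin{enumerate}
\item Some $\P\in\PM$ has $\vartheta=(\ell+\varepsilon\xi)(Z_0)$.
\item Some $\P\in\Pex$ has $\|\bar\vartheta_\P-(\ell+\xi+\zeta)\|\le\varepsilon$.
\item If $p$ is a product, some $\P\in\Pex$ has $\kappa(\P)\le\frac12\|\ell+\zeta\|^2+\varepsilon$.
\end{enumerate}
\end{prop}

Lemma~\ref{lem:mix}, Proposition~\ref{prop:lower} and Lemma~\ref{lem:pot} are proved in Appendix~\ref{app:lower}, and Proposition~\ref{prop:models} in Appendix~\ref{app:models}.

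\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mix} the supremum is attained and equals $\inf_{\Pex}\kappa$. Letting $\varepsilon\to0$ in Proposition~\ref{prop:models}(i) gives the upper bound in \eqref{eq:main}.

Fix $\P\in\Pex$. For $\phi\in C_c^\infty(E)$, It\^o's formula, stationarity and integration by parts give $\langle\nabla\phi,\bar\vartheta_\P\rangle=-\frac12\int\Tr(c\nabla^2\phi)p=\langle\nabla\phi,\ell\rangle$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:orth}
\bar\vartheta_\P-\ell\perp\Hcal ,
\end{equation}
and so $\kappa(\P)\ge\frac12\|\bar\vartheta_\P\|^2\ge\lambda$. Next, if $\|\beta_h\|<\infty$, then Proposition~\ref{prop:lower} and Lemma~\ref{lem:pot} yield
\begin{equation}\label{eq:fw}
\kappa(\P)\ge\int_Ff_{w,h}\,p=\langle w,\ell\rangle-\tfrac12\|w\|^2-\tfrac12\|\beta_h\|^2 .
\end{equation}
Letting $w\to\ell$ in $\Lb$ and optimizing over $h$ gives $\kappa(\P)\ge\bar\lambda-\delta$. This proves \eqref{eq:main}.

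Under \eqref{eq:G} we have $\delta=0$ and $\ell=\frac12\nabla_x(h+\log p)$. Now $\bar\lambda=\lambda$ means that $\ell\in\Hcal$, which here means that $\nabla_x\log p$ does not depend on $y$. As $E$ is connected, this holds exactly when $p$ is a product. This proves (i).

Let $p$ be a product. The closure of $\Ncal$ is $\Hcal^\perp$, so Proposition~\ref{prop:models}(iii) gives $\lambda_{\Pex}\le\lambda$. Moreover $\beta_h=\ell-\nabla\phi$, where $\phi=\frac12(h+\log p_X)$ ranges over $C^\infty(E)$. By Lemma~\ref{lem:H}, $\delta=\frac12\|\ell-\nabla\hat\phi\|^2=\bar\lambda-\lambda$. If this vanishes, then $\nabla\hat\phi=\ell$ is smooth and \eqref{eq:G} holds with $h=2\hat\phi-\log p_X$. Together with (i), this proves (ii).
\end{proof}

\subsection{The case of feedback strategies}

For $\theta\in\Lb$ and $\P\in\Pex$, formula \eqref{eq:stat} reads
\begin{equation}\label{eq:fb}
g(\theta(Z);\P)=\langle\theta,\bar\vartheta_\P\rangle-\tfrac12\|\theta\|^2 .
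\end{equation}

\begin{thm}[Feedback strategies cannot use the factor]\label{thm:feedback}
Let Assumptions~\ref{ass:reg} and \ref{ass:nd} hold, and let $\theta\in\Lb$. Then
\[
\inf_{\P\in\Pex}g(\theta(Z);\P)=\begin{cases}\lambda-\frac12\|\theta-\nabla\hat\phi\|^2,&\theta\in\Hcal,\\-\infty,&\theta\notin\Hcal.\end{cases}
\]
In particular, if \eqref{eq:G} holds and $p$ is not a product, no such strategy is robust growth-optimal.
\end{thm}

\begin{proof}
The first case follows from \eqref{eq:orth} and \eqref{eq:fb}. By Proposition~\ref{prop:models}(ii), the infimum is at most $\langle\theta,\ell+\xi+\zeta\rangle$ for every $\zeta\in\Ncal$. If $\theta\notin\Hcal=\Ncal^\perp$, this is unbounded below on the linear space $\Ncal$.
\end{proof}

The picture changes if the factor is known to be Markov, even though its transition law remains unknown.

\begin{thm}[Markov factors]\label{thm:markov}
Let Assumptions~\ref{ass:reg} and \ref{ass:nd} and condition \eqref{eq:G} hold. Suppose that $\rho$, $\nabla_x\rho$ and $\nabla_x^2\rho$ are bounded on $K\times D$ for every compact $K\subset E$. Then $\lambda_{\PM}=\bar\lambda$, and the strategy
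\[
\ell(Z_t)=\tfrac12\nabla h(X_t)+\tfrac12\nabla_x\log p(X_t,Y_t)
\]
satisfies $g(\ell(Z);\P)\ge\bar\lambda$ for every $\P\in\PM$.
\end{thm}

The proof is in Appendix~\ref{app:markov}.

\subsection{The case of an imprecisely known invariant law}

An estimate of the invariant law comes with a confidence region. If that region is open, the problem can be solved with neither \eqref{eq:G} nor Assumption~\ref{ass:nd}. For a probability measure $\mu$ on $F$ define
\[
I(\mu)=\sup_{f\in C_b(F)}\Big\{\int_Ff\,d\mu-\Lambda(f)\Big\}.
\]

\begin{thm}[General covariance]\label{thm:general}
Let Assumption~\ref{ass:reg} hold, and let $\Ucal$ be a weakly open set of probability measures on $F$. Then, with $\inf\emptyset=\infty$,
\[
\lambda_{\Pex(\Ucal)}=\inf_{\mu\in\Ucal}I(\mu).
\]
The value is unchanged if only models in which $Y$ is periodic are admitted.
\end{thm}

The proof is in Appendix~\ref{app:general}. The first consequence is that the rate in Theorem~\ref{thm:main}(i) is stable under small errors in $p$.

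\begin{cor}[Stability]
Under Assumptions~\ref{ass:reg} and \ref{ass:nd} and condition \eqref{eq:G}, the supremum of $\lambda_{\Pex(\Ucal)}$ over the weakly open neighbourhoods $\Ucal$ of $p\,dz$ equals $I(p\,dz)=\bar\lambda$.
\end{cor}

\begin{proof}
The supremum equals $I(p\,dz)$ because $I$ is lower semicontinuous. With $h$ from \eqref{eq:G} the functions $f_{w,h}$ are bounded, so Lemma~\ref{lem:pot} and the equality in \eqref{eq:fw} give $I(p\,dz)\ge\bar\lambda$. Proposition~\ref{prop:lower} gives $I(p\,dz)\le\inf_{\Pex}\kappa=\bar\lambda$.
\end{proof}

For the second consequence, define $\Pi_{\mathbb G}(\Ucal)$ like $\Pex(\Ucal)$, but allow $\vartheta$ in Definition~\ref{def:ex} to be $\Gcal_0$-measurable. The future of $Y$ may then carry information about $X$, so feedback is no longer forbidden.

\begin{cor}[Exogeneity and foresight]\label{cor:foresight}
In the setting of Theorem~\ref{thm:general}, an investor who faces $\Pi_{\mathbb G}(\Ucal)$ and may use $\mathbb G$-predictable strategies has robust growth rate $\lambda_{\Pex(\Ucal)}$.
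\end{cor}

\begin{proof}
In the proof of Lemma~\ref{lem:mix}, let the strategies also depend on finitely many values of $Y$ at rational future times. This shows that the rate is the infimum of $\kappa$ over $\Pi_{\mathbb G}(\Ucal)$, a class that contains $\Pex(\Ucal)$. The proof of Proposition~\ref{prop:lower} uses only that $\vartheta$ is $\Gcal_0$-measurable, so this infimum is at least $\inf_\Ucal I$. Now apply Theorem~\ref{thm:general}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Dependence of the optimal strategy on $Y$}

The strategy $\ell(Z)$ bets that prices move towards the region favoured by the current value of the factor. An exogenous factor with memory may be predictable, and prices may then move ahead of it. In that case the bet loses, at a rate that grows with the speed of the factor. This is the mechanism behind Theorem~\ref{thm:feedback}. Such a market is very profitable once the lead has been detected, and stationarity allows $\theta^\star$ to detect it. Prices cannot lead a factor that is Markov in the full filtration, which is why no learning is needed in Theorem~\ref{thm:markov}.

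\subsection{Relationship to earlier work}

The closest result is \cite{BIMT}, where the factor becomes useful because its coefficients are known. We prescribe none of them, but unlike \cite{IKLT,BIMT} we assume stationarity. The device of correcting the drift of $X$ by a solution of a divergence equation, used in Appendix~\ref{app:models}, appears in \cite[Section~4.1]{BIMT}. The word ``exogenous'' is used in \cite[Section~7.4]{IKLT} for a condition on the inputs, namely $c=c(y)$ together with a product density. In that case $\lambda=\bar\lambda$.

For Markov systems with a given generator, the inequality behind Theorem~\ref{thm:markov} is known in stochastic thermodynamics as nonnegativity of the learning rate \cite{BHS}. Bounds relating learning rates to Fisher information are given in \cite{MSD}. Theorem~\ref{thm:feedback} shows that this inequality can fail for exogenous factors with memory, while Theorem~\ref{thm:main}(i) shows that the resulting bound on $\kappa$ survives. Lemma~\ref{lem:pot} uses the classical $L^2$ method for principal Lyapunov exponents \cite{M}. Slow and fast limits of periodic parabolic problems are studied in \cite{LLPZ}, and the sufficiency of periodic factors parallels the Berger--Wang theorem for matrices \cite{BW}.

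\subsection{Limitations}

Suppose that $p$ is known exactly and is not a product, and that $\delta>0$. Then we prove only \eqref{eq:main} and $\lambda_{\Pex}\ge I(p\,dz)$, and we do not know whether the latter is an equality. Our adversarial models approach the infimum, and we do not claim that it is attained. Factors whose noise is correlated with that of $X$ are not covered.

\section{Examples}\label{sec:ex}

\subsection{Conditionally Gaussian prices}

Let $E=\R^d$, let $p_Y$ be smooth and positive, and let $c=c(y)$ with $\bar c=\int_Dc\,p_Y$ finite. Let $\rho(\cdot,y)$ be the Gaussian density with a smooth mean $b(y)$ and a fixed covariance $\Sigma$. Assumption~\ref{ass:nd} holds with $v_j=-\rho\,\partial_{y_j}b$ and cutoffs $\varphi_n(x)=\varphi(x/n)$. Condition \eqref{eq:G} holds with $h=0$, and the bounds required in Theorem~\ref{thm:markov} are satisfied. Hence
\[
\lambda_{\Pex}=\lambda_{\PM}=\tfrac18\Tr(\bar c\,\Sigma^{-1}),\qquad\ell(x,y)=-\tfrac12\Sigma^{-1}(x-b(y)).
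\]
In particular, let $d=m=1$ and $c=\sigma^2$, and let $p$ be Gaussian with $\mathrm{Var}(X)=s^2$ and correlation $\varrho$. Then
\[
\lambda=\frac{\sigma^2}{8s^2},\qquad\lambda_{\Pex}=\frac{\sigma^2}{8s^2(1-\varrho^2)} .
\]

\subsection{A tractable class of models}

Condition \eqref{eq:G} is equivalent to $\dv_x(ce^{-h})=0$, so it holds whenever $c^{ij}e^{-h}$ does not depend on $x_j$ for any $i,j$. This covers the matrices of \cite[Section~7.3]{IKLT}, with $e^h=g\prod_if_i$ in the notation used there, provided they are smooth and $g,f_i$ are smooth and positive. Theorem~\ref{thm:main}(i) then applies to every $p$ satisfying Assumption~\ref{ass:nd}.

\subsection{Stochastic covariance of returns}

Let $E=(0,\infty)^d$ and $c^{ij}=x_ix_j\Sigma^{ij}(y)$, and let $\alpha(y)$ be the vector of diagonal entries of $\Sigma(y)$. Then $(c^{-1}\dv_xc)^i=(1+(\Sigma^{-1}\alpha)^i)/x_i$. Taking $h=\sum_i(1+k_i)\log x_i$ and minimizing over $k\in\R^d$ gives
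\[
\delta\le\tfrac18\big(\E[\alpha^\top\Sigma^{-1}\alpha]-\E[\alpha]^\top\E[\Sigma]^{-1}\E[\alpha]\big),
\]
where the expectations are taken under $p_Y$ and are assumed finite. Under Assumption~\ref{ass:nd}, $\lambda_{\Pex}$ is therefore within a distance of $\bar\lambda$ that does not depend on the conditional law of $X$ given $Y$.

\appendix

\section{Lower bounds}\label{app:lower}

We use two standard facts about \eqref{eq:ref}, both obtained by localizing to relatively compact subdomains of $E$. First, for continuous $\gamma$ the measures $\Q_x^\gamma$ have transition densities \cite[Chapter~6]{Fr}. Second, for compact $K_E\subset E$ and $K_D\subset D$, the transition density over a unit time interval is bounded away from zero on $K_E\times K_E$, uniformly over $K_D$-valued $\gamma$ \cite{Ar}.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
For each $k$ choose a countable subset of $C_c(F^{k+1};\R^d)$ that is dense for uniform convergence with supports in a common compact set. Let $\eta^1,\eta^2,\dots$ enumerate the vectors $\psi(Z_0,Z_{-s_1},\dots,Z_{-s_k})$, where $\psi$ belongs to one of these subsets and the $s_i$ are positive rationals. In every exogenous model,
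\begin{equation}\label{eq:dense}
\inf_n\E|\eta^n-\vartheta|_c^2=0 .
\end{equation}
Indeed, we may first truncate $\vartheta$ so that it is bounded and vanishes for $Z_0$ outside a compact set. We then approximate it in $L^2(\P)$ by compactly supported continuous cylinder functions, and multiply by a cutoff in $Z_0$, on whose support $c$ is bounded.

Put $\theta^n_t=1_{\{t>n\}}\eta^n_t$. These integrands are continuous after time $n$, so pathwise integration \cite{K} gives predictable versions of $V^{\theta^n}$ that do not depend on the model. Define
\[
V^\star=\sum_n2^{-n}V^{\theta^n},\qquad\theta^\star=\frac1{V^\star}\sum_n2^{-n}V^{\theta^n}\theta^n .
\]
Only finitely many $\theta^n$ are active on a bounded time interval, so $\theta^\star$ is $X$-integrable and $V^{\theta^\star}=V^\star\ge2^{-n}V^{\theta^n}$. Now \eqref{eq:stat} and \eqref{eq:dense} give $g(\theta^\star;\P)\ge\kappa(\P)$. The remaining claims follow from \eqref{eq:num}.
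\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We first show that, for every measurable $\Phi\ge0$ depending on $X|_{[0,T]}$ and on the whole path of $Y$,
\begin{equation}\label{eq:gir}
\E\big[\Phi(X,Y)/V_T^\vartheta\,\big|\,\Gcal_0\big]\le\int\Phi(\cdot,Y)\,d\Q_{X_0}^Y .
\end{equation}
Note that $1/V^\vartheta=\mathcal E(-\int_0^\cdot\vartheta^\top dM)$. Let $\sigma_n$ be the first time at which $\int_0^\cdot|\vartheta_t|_c^2\,dt$ reaches $n$, and set $d\P_n=d\P/V^\vartheta_{T\wedge\sigma_n}$. This probability measure agrees with $\P$ on $\Gcal_0$. By Girsanov's theorem, up to time $T\wedge\sigma_n$ the process $X$ solves \eqref{eq:ref} with $\gamma=Y$, driven by a $(\mathbb G,\P_n)$-Brownian motion. That Brownian motion is independent of $\Gcal_0$, and \eqref{eq:ref} has locally Lipschitz coefficients. Pathwise uniqueness therefore gives \eqref{eq:gir} with $1_{\{\sigma_n>T\}}$ inserted on the left. Now let $n\to\infty$.

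Since $\Q_x^\gamma$ has transition densities, \eqref{eq:gir} with $T=1$ shows that $X_1$ has a conditional density given $Y$. By stationarity $X_0$ has one too, which we denote by $r(\cdot,Y)$. Choose a compact $K\subset F$ and a constant $C$ such that the events
\[
\Gamma_T=\{Z_0\in K,\ Z_T\in K,\ r(X_0,Y)\le C\}
\]
have probability at least $\frac12$ for all $T$. Applying \eqref{eq:gir} and then conditioning on $Y$, we obtain
\[
\E\Big[1_{\Gamma_T}\exp\Big(\int_0^Tf(Z_t)\,dt-\log V_T^\vartheta\Big)\Big]\le C\sup_\gamma S_T(f,\gamma,K).
\]
By ergodicity and \eqref{eq:stat}, the exponent divided by $T$ converges almost surely to $b=\int f\,d\mu_\P-\kappa(\P)$. For every $\varepsilon>0$ the left side is thus eventually at least $\frac14e^{(b-\varepsilon)T}$. Hence $b\le\Lambda(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Write $f=f_{w,h}$, $\beta=\beta_h$, $\nu=e^{-h}$ and $L_y=\frac12\Tr(c(\cdot,y)\nabla^2)$. Let $O\Subset E$ be a smooth domain, and let $u\in C^2(\overline O)$ vanish on $\partial O$. Since $\dv_x(c\nu)=2c\beta\nu$, for each fixed $y$ we have
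\begin{align*}
\int_OuL_yu\,\nu&=-\int_O\big(\tfrac12|\nabla u|_c^2+u\beta^\top c\nabla u\big)\nu,\\
-\tfrac12\int_O\Tr(c\nabla_xw)u^2\nu&=\int_O\big(uw^\top c\nabla u+u^2w^\top c\beta\big)\nu .
\end{align*}
Therefore
\begin{equation}\label{eq:square}
\int_Ou\,(L_y+f(\cdot,y))u\,\nu=-\frac12\int_O|\nabla u+(\beta-w)u|_c^2\,\nu\le0 .
\end{equation}
Given a compact $K\subset F$, take a nonnegative $\chi\in C_c^\infty(E)$ equal to one on the projection of $K$, and let $O$ contain its support. For smooth $\gamma$ let $u$ be the classical solution of
\[
\partial_tu+(L_{\gamma_t}+f(\cdot,\gamma_t))u=0,\qquad u(T)=\chi,\qquad u|_{\partial O}=0 .
\]
By \eqref{eq:square}, $t\mapsto\int u(t)^2\nu$ is nondecreasing. Hence $\int\chi u(0)\,dx\le C_\chi:=(\int\chi^2/\nu)^{1/2}(\int\chi^2\nu)^{1/2}$. Using the Feynman--Kac formula and letting $O\uparrow E$, we get
\[
\int_E\chi(x)\int e^{\int_0^Tf(X_t,\gamma_t)dt}\chi(X_T)\,d\Q_x^\gamma\,dx\le C_\chi .
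\]
A continuous $\gamma$ is a uniform limit of smooth ones. The corresponding solutions of \eqref{eq:ref} converge uniformly in probability on the event that the limiting solution stays in $E$, so Fatou's lemma extends the bound to $\gamma$. Thus $S_T(f,\gamma,K)\le C_\chi$ for all $T$ and $\gamma$.
\end{proof}

\section{Construction of exogenous models}\label{app:models}

We use the normalization \eqref{eq:norm}. The first lemma is a smooth case of the recurrence criterion of \cite{GT} that is used in \cite{IKLT}. We include a direct proof.

\begin{lem}[Ergodicity]\label{lem:erg}
On a connected open set $O$, let $C$ be a smooth positive definite matrix field, $q$ a smooth positive probability density, and $\jmath$ a smooth vector field with $\dv\jmath=0$ and $\int|\jmath|^2_{C^{-1}}/q<\infty$. Suppose that there are $\chi_n\in C_c^\infty(O)$ with $0\le\chi_n\le1$, $\chi_n\to1$ and $\int|\nabla\chi_n|_C^2\,q\to0$. Then the diffusion generated by
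\[
\mathcal Lw=\frac1{2q}\dv(qC\nabla w)+\frac1q\,\jmath^\top\nabla w
\]
is nonexplosive and ergodic with invariant density $q$.
\end{lem}

\begin{proof}
Let $\sigma$ be the explosion time. The function $w(z)=\E_z[e^{-\sigma}]$ is a smooth solution of $\mathcal Lw=w$ with values in $[0,1]$. Multiplying by $w\chi_n^2q$ and integrating by parts gives
\begin{align*}
\int w^2\chi_n^2q&=-\int\big(\tfrac12\chi_n^2|\nabla w|_C^2+w\chi_n\nabla\chi_n^\top C\nabla w\big)q-\int w^2\chi_n\,\jmath^\top\nabla\chi_n\\
&\le\frac12\int|\nabla\chi_n|_C^2\,q+\int|\jmath^\top\nabla\chi_n| .
\end{align*}
The right side tends to zero by Cauchy--Schwarz, so $w=0$. Finally, a nonexplosive diffusion of this kind whose stationary Fokker--Planck equation is solved by a positive probability density is ergodic with that invariant density \cite[Corollary~4.9.4]{P}.
\end{proof}

The next lemma provides the fast motion of the factor. It uses an auxiliary variable $u\in D$, which acts as a velocity. ``Odd'' refers to the reflection $u\mapsto-u$, and $B\cdot\nabla$ acts in the variables $(y,u)$.

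\begin{lem}[Oscillating flow]\label{lem:flow}
Let $R\in C_c^\infty(F;\R^d)$ satisfy $\int_DR\,dy=0$. There is a compact $K\subset F$ such that for every $\varepsilon>0$ one can find
\begin{enumerate}
\item a divergence-free $B\in C_c^\infty(D\times D;\R^{2m})$ whose $y$-components $B^1,\dots,B^m$ are odd,
\item an odd $G\in C_c^\infty(F\times D;\R^d)$ supported in $K\times D$,
\end{enumerate}
with $\int_{F\times D}|R+B\cdot\nabla G|^2\le\varepsilon$.
\end{lem}

\begin{proof}
Choose a compact $K_E\subset E$ and $0<b_0<b_1<\frac12$ such that $R$ is supported in $K_E\times[-b_0,b_0]^m$. Put $K=K_E\times[-b_1,b_1]^m$. Let $\eta$ be smooth and even, equal to one on $[0,b_0]$ and to zero on $[b_1,\frac12)$, with $\eta'<0$ in between. For $\varepsilon'\in(0,1)$ let $\psi$ be smooth, zero on $(-\infty,\varepsilon']$ and positive elsewhere. For $\omega\in(0,\infty)^m$ define
\[
H_j=\eta(y_j)(1-4u_j^2),\qquad B\cdot\nabla=\prod_{i=1}^m\psi(H_i)\sum_{j=1}^m\omega_j\big(\partial_{u_j}H_j\,\partial_{y_j}-\partial_{y_j}H_j\,\partial_{u_j}\big).
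\]
Each $H_j$ is conserved, so $B$ is divergence-free, and it satisfies (i). Its $u$-components are even, so the reflection reverses time for its flow $(\Psi_t)$.

Consider the invariant set $O=\{\varepsilon'<H_j<1\text{ for all }j\}$. There the flow is, up to a constant time change on each orbit, a product of $m$ periodic motions on the closed curves $\{H_j=\text{const}\}$. For a given starting point the frequencies are rationally independent for almost every $\omega$. By Fubini's theorem we can fix $\omega$ such that this holds for almost every starting point in $O$. By Weyl's theorem, time averages then converge to integrals against the product of the invariant measures of the $m$ curves. Each curve crosses the strip $|y_j|\le b_0$ twice at constant speed. Thus the $y$-marginal of this product measure is a multiple of Lebesgue measure on $[-b_0,b_0]^m$. Since $\int_DR\,dy=0$, the averages
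\[
R_S=\frac1{2S}\int_{-S}^SR\circ\Psi_t\,dt
\]
tend to zero in $L^2(E\times O)$ as $S\to\infty$, by bounded convergence. On the complement of $E\times O$ the $L^2$ norm of $R_S$ is at most that of $R$, since the flow preserves volume. The latter norm tends to zero with $\varepsilon'$, because $H_j=1-4u_j^2$ on the support of $R$. We can therefore choose $\varepsilon'$ and then $S$ so that $\int|R_S|^2\le\varepsilon$. Set
\[
G=\frac12\int_0^S\Big(1-\frac tS\Big)(R\circ\Psi_t-R\circ\Psi_{-t})\,dt .
\]
This function is odd and is supported in $K_E\times\operatorname{supp}B$, so (ii) holds. Integration by parts in $t$ gives $B\cdot\nabla G=R_S-R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
\emph{Step 1: a diffusion coefficient for $Y$.} Let $a=\sum_k\varepsilon_ka_k$, where $(a_k)\subset C_c^\infty(D)$ is a locally finite partition of unity, and put $P_j=\partial_{y_j}(av_j)$. By Assumption~\ref{ass:nd}(iv) we can take the $\varepsilon_k>0$ so small that
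\begin{equation}\label{eq:a}
a\le\operatorname{dist}(\cdot,\partial D)^2,\qquad\int_F\frac{a|\nabla_yp|^2+\sum_j|P_j|^2_{c^{-1}}}p<\infty .
\end{equation}
Then $\dv_xP_j=\partial_{y_j}(a\partial_{y_j}p)$, and $\xi=(cp)^{-1}\sum_jP_j$ belongs to $\Lb$. By the first bound in \eqref{eq:a}, standard cutoffs $\psi_n\in C_c^\infty(D)$ at distance $1/n$ from $\partial D$ satisfy $\int_Da|\nabla\psi_n|^2\to0$.

\emph{Step 2: slow factors.} Consider the diffusion on $F$ with generator
\[
\tfrac12\Tr(c\nabla_x^2)+(\ell+\varepsilon\xi)^\top c\nabla_x+\varepsilon\dv_y(a\nabla_y).
\]
Lemma~\ref{lem:erg} applies with $q=p$, $C=\operatorname{diag}(c,2\varepsilon aI)$, $\jmath=\varepsilon(\sum_jP_j,-a\nabla_yp)$ and $\chi_n=\varphi_n(x)\psi_n(y)$. Let $\P$ be the stationary law. The factor is the strong solution of an autonomous equation, driven by a Brownian motion independent of the one driving $X$. The latter therefore remains a Brownian motion in $\mathbb G$, and $Y$ is Markov in $\mathbb F$. Hence $\P\in\PM$, which proves (i).

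\emph{Step 3: fast factors.} Write $\zeta=(cp)^{-1}(J_0+R)$ as in the definition of $\Ncal$, and take $B$ and $G$ from Lemma~\ref{lem:flow}. Let $\mathbf a(y,u)$ be the diagonal $2m\times2m$ matrix with entry $(1+u_j)a(y)$ in direction $y_j$ and entry $a(u)$ in direction $u_j$. For $N\ge1$ set
\begin{gather*}
\Acal_0=\dv_{y,u}(\mathbf a\nabla_{y,u}),\qquad\Acal_N=\Acal_0+NB\cdot\nabla,\qquad q_N=p+N^{-1}\dv_xG,\\
J_N=J_0+\sum_j(1+u_j)P_j-N\sum_jB^jv_j+N^{-1}\Acal_0G-B\cdot\nabla G .
\end{gather*}
For large $N$, the function $q_N$ is a positive probability density on $F\times D$. It equals $p$ outside a compact set and satisfies $\int q_N\,dx=1$. Because $G$ is odd, $\int q_N\,du=p$. Direct differentiation shows that
\begin{equation}\label{eq:FP}
\dv_xJ_N=(\Acal_0-NB\cdot\nabla)q_N .
\end{equation}
Let $(X,Y,U)$ be the diffusion with generator
\[
\tfrac12\Tr(c\nabla_x^2)+\theta_N^\top c\nabla_x+\Acal_N,\qquad\theta_N=(cq_N)^{-1}\big(\tfrac12\dv_x(cq_N)+J_N\big).
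\]
This has the form in Lemma~\ref{lem:erg} with $q=q_N$, $C=\operatorname{diag}(c,2\mathbf a)$ and $\jmath=(J_N,\,NBq_N-\mathbf a\nabla_{y,u}q_N)$. The field $\jmath$ is divergence-free by \eqref{eq:FP}. It satisfies the integrability condition by \eqref{eq:a}, Assumption~\ref{ass:nd}(iv) and the compact supports of $B$, $G$ and $J_0$. The two marginal identities for $q_N$ show that $\chi_n=\varphi_n(x)\psi_n(y)\psi_n(u)$ are valid cutoffs.

Let $\P_N$ be the stationary law of $(X,Y)$. It is ergodic and $\mu_{\P_N}=p\,dz$. Since $d\langle Y^j\rangle_t=2(1+U_t^j)a(Y_t)\,dt$, the value $U_0$ is a function of the past of $Y$. Thus $\vartheta=\theta_N(Z_0,U_0)$ has an $\Fcal_0$-measurable version, and $\E|\vartheta|_c^2<\infty$ by the bound on $\jmath$ and Assumption~\ref{ass:nd}(ii). The pair $(Y,U)$ is autonomous, so $\P_N\in\Pex$ by the argument of Step~2.

\emph{Step 4: the limit.} As $u_j$, $B^j$ and $G$ are odd,
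\[
\bar\vartheta_{\P_N}=\frac1p\int_D\theta_Nq_N\,du=\ell+\xi+\zeta+(cp)^{-1}\int_D\big(N^{-1}\Acal_0G-R-B\cdot\nabla G\big)\,du .
\]
The last term is supported in the fixed compact set $K\cup\operatorname{supp}R$. Its norm is made arbitrarily small by first choosing $B,G$ and then $N$. This proves (ii).

If $p$ is a product, take $v_j=0$, so that $P_j=0$. As $N\to\infty$ we then have
\[
q_N\to p,\qquad\theta_N\to\ell+\zeta-(cp)^{-1}(R+B\cdot\nabla G)
\]
uniformly, with equality outside a compact set that does not depend on $N$. Hence $\kappa(\P_N)=\frac12\int|\theta_N|_c^2\,q_N$ can be brought arbitrarily close to $\frac12\|\ell+\zeta\|^2$ in the same way. This proves (iii).
\end{proof}

\section{Remaining proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

Proposition~\ref{prop:models}(i) and \eqref{eq:num} give $\lambda_{\PM}\le\bar\lambda$. By \eqref{eq:fb} it remains to show that $\langle\ell,\bar\vartheta_\P-\ell\rangle\ge0$ for every $\P\in\PM$.

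Put $r=\rho e^h$, so that $\ell=\frac12\nabla_x\log r$. Fix $\alpha\in C_c^\infty((0,\infty))$ with $0\le\alpha\le1$. Let $\Phi$ be the convex function that vanishes near zero and has $\Phi''(s)=\alpha(s)/s$. Both $\Phi'$ and $\Psi(s)=s\Phi'(s)-\Phi(s)$ are bounded. Define the bounded functions
\[
\phi(x,y)=\varphi_n(x)\Phi'(r(x,y)),\qquad b(y)=\int_E\varphi_n(x)\Psi(r(x,y))e^{-h(x)}\,dx .
\]
Convexity gives $s\Phi'(s')\le s\Phi'(s)+\Psi(s')-\Psi(s)$. Taking $s=r(x,y)$ and $s'=r(x,y')$ and integrating against $\varphi_ne^{-h}$, we find
\[
\int_E\phi(x,y')\rho(x,y)\,dx\le\int_E\phi(x,y)\rho(x,y)\,dx+b(y')-b(y).
\]
For $t>0$, the Markov property says that $X_0$ and $Y_t$ are independent given $Y_0$. Substituting $(y,y')=(Y_0,Y_t)$ and using stationarity, we obtain
\begin{equation}\label{eq:dp}
\E[\phi(X_0,Y_t)]\le\E[\phi(X_0,Y_0)]=\E[\phi(X_t,Y_t)].
\end{equation}
The first two $x$-derivatives of $\phi$ are bounded and vanish outside $\operatorname{supp}\varphi_n\times D$. On that set $c$ is $p$-integrable, because $A$ is locally bounded. Since $Y_t$ is $\Gcal_0$-measurable, we may apply It\^o's formula in $\mathbb G$ to $s\mapsto\phi(X_s,Y_t)$, and the local martingale term is square-integrable. By \eqref{eq:dp} and stationarity,
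\[
0\le\frac1t\int_0^t\E\Big[\nabla_x\phi(X_0,Y_s)^\top c(Z_0)\vartheta+\tfrac12\Tr\big(c(Z_0)\nabla_x^2\phi(X_0,Y_s)\big)\Big]ds .
\]
Let $t\downarrow0$, using dominated convergence, and integrate the second term by parts in $x$. This gives $\langle\nabla_x\phi,\bar\vartheta_\P-\ell\rangle\ge0$. Finally,
\[
\nabla_x\phi=2\varphi_n\alpha(r)\ell+\Phi'(r)\nabla\varphi_n
\]
converges to $2\ell$ in $\Lb$ if we let first $n\to\infty$ and then $\alpha\uparrow1$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

By Lemma~\ref{lem:mix} and Proposition~\ref{prop:lower}, $\lambda_{\Pex(\Ucal)}=\inf_{\Pex(\Ucal)}\kappa\ge\inf_\Ucal I$. We prove the reverse inequality using periodic factors.

Fix $y_*\in D$ and the uniform density $\pi$ on a closed ball in $E$, and write $\Q_\pi^\gamma=\int\Q_x^\gamma\,\pi(x)\,dx$. A \emph{cycle} consists of a continuous $\gamma:[0,T]\to D$ with $\gamma_0=\gamma_T=y_*$ and a probability measure $\mathsf R\ll\Q^\gamma_\pi$ of finite relative entropy, under which $X_0$ and $X_T$ are independent with density $\pi$. Its occupation measure and its cost are
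\[
\mu_{\mathsf R}=\frac1T\int_0^T\mathsf R\big((X_t,\gamma_t)\in\cdot\big)\,dt,\qquad e_{\mathsf R}=\frac1T\,\E_{\mathsf R}\Big[\log\frac{d\mathsf R}{d\Q_\pi^\gamma}\Big]\ge0 .
\]

\emph{Step 1: every cycle gives an exogenous model $\P$ with periodic factor, $\mu_\P=\mu_{\mathsf R}$ and $\kappa(\P)\le e_{\mathsf R}$.} Apply Girsanov's theorem for measures of finite entropy \cite{L} up to the exit times from relatively compact subsets of $E$. It provides a predictable $\theta$ such that $X-\int_0^\cdot c(X_t,\gamma_t)\theta_t\,dt$ is an $\mathsf R$-local martingale and $\frac12\E_{\mathsf R}\int_0^T|\theta_t|_c^2\,dt\le Te_{\mathsf R}$.

Draw independent points $(x_k)_{k\in\mathbb Z}$ from $\pi$, and fill the intervals $[kT,(k+1)T]$ with conditionally independent paths of law $\mathsf R(\cdot\mid X_0=x_k,X_T=x_{k+1})$. Given the past, each piece has law $\mathsf R(\cdot\mid X_0=x_k)$. The sequence of pieces is a shift-equivariant function of an i.i.d.\ sequence, so it is ergodic. Let $Y$ be the periodic extension of $\gamma$, and shift time by an independent phase that is uniform on $[0,T]$. The resulting law $\P$ is stationary and ergodic, and $\mu_\P=\mu_{\mathsf R}$.

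In the filtration $\mathbb F$ enlarged by the phase, $X$ has a stationary drift $c\tilde\vartheta$ with $\frac12\E|\tilde\vartheta_0|_c^2\le e_{\mathsf R}$. Its drift in $\mathbb F$ is given by $\vartheta=\E[\tilde\vartheta_0\mid\Fcal_0]$, and Jensen's inequality gives $\kappa(\P)\le e_{\mathsf R}$. As $Y$ is periodic, $\mathbb G=\mathbb F$ up to null sets. Thus $\P$ is exogenous.

\emph{Step 2: convexity.} Give the finite signed measures on $F$ the weak topology induced by $C_b(F)$. Let $\mathcal S$ be the closure of the set of pairs $(\mu_{\mathsf R},e)$ with $e\ge e_{\mathsf R}$, taken over all cycles. Running one cycle after another, with the second conditioned to start where the first ends, produces a cycle. The quantities $T$, $T\mu_{\mathsf R}$ and $Te_{\mathsf R}$ add under this operation, the last by the Markov property of \eqref{eq:ref} and the chain rule for entropy. Repeating two cycles in suitable proportions shows that $\mathcal S$ is convex. Hence $\mathcal S$ is the epigraph of a lower semicontinuous convex function $\tilde I\ge0$.

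\emph{Step 3: the convex conjugate satisfies $\tilde I^*(f)\ge\Lambda(f)$ for $f\in C_b(F)$.} In \eqref{eq:Lambda} it suffices to take $K=K_E\times K_D$, where $K_E$ contains the support of $\pi$ and $K_D$ is convex and contains $y_*$. Let $\gamma$ satisfy $S:=S_T(f,\gamma,K)>0$, so that its endpoints lie in $K_D$. Extend it to $[-1,T+1]$ by line segments from and to $y_*$. Let $k_-$ and $k_+$ be the transition densities of \eqref{eq:ref} over the two added intervals. On $K_E\times K_E$ they are bounded below by some $\varepsilon_K>0$ that does not depend on $T$ or $\gamma$. On paths indexed by $[-1,T+1]$ define
\[
\frac{d\mathsf R}{d\Q_\pi^\gamma}=\frac{1_{K_E}(X_0)}{k_-(X_{-1},X_0)}\cdot\frac{e^{\int_0^Tf(X_t,\gamma_t)dt}\,1_{K_E}(X_T)}{S}\cdot\frac{\pi(X_{T+1})}{k_+(X_T,X_{T+1})} .
\]
The two denominators $k_\pm$ cancel the transition densities of $\Q^\gamma_\pi$. So $\mathsf R$ is a probability measure under which $X_{-1}$ and $X_{T+1}$ are independent with density $\pi$. After a time shift it is a cycle, and
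\[
(T+2)e_{\mathsf R}\le\E_{\mathsf R}\int_0^Tf(X_t,\gamma_t)\,dt-\log S+\log\big(\|\pi\|_\infty\varepsilon_K^{-2}\big).
\]
Consequently
\[
\tilde I^*(f)\ge\int f\,d\mu_{\mathsf R}-e_{\mathsf R}\ge\frac{\log S-C}{T+2},
\]
with $C$ independent of $T$ and $\gamma$. Take the supremum over $\gamma$, the upper limit in $T$ and the supremum over $K$ to obtain the claim.

\emph{Step 4: conclusion.} A constant path $\gamma$ has $S>0$, so cycles exist and $\tilde I$ is not identically infinite. The Fenchel--Moreau theorem and Step~3 give $\tilde I=\tilde I^{**}\le I$. Let $\mu\in\Ucal$ have $I(\mu)<\infty$, and let $\varepsilon>0$. Then $(\mu,I(\mu))\in\mathcal S$. Since $\Ucal$ is open, some cycle has $\mu_{\mathsf R}\in\Ucal$ and $e_{\mathsf R}\le I(\mu)+\varepsilon$. Step~1 turns it into a model in $\Pex(\Ucal)$ with periodic factor and $\kappa\le I(\mu)+\varepsilon$.\qed

\end{document}
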